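\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf d}
\newcommand{\nm}[1]{\|#1\|_0}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Learning Stochastic Controls with Unknown and Controlled Diffusion Coefficients: A Posteriori Error Bounds and Convergence}
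\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider entropy-regularized stochastic control problems in which all the coefficients are unknown and the control may enter the diffusion term. Ma, Wang, Zhang, and Zhou \cite{MWZZ} bounded the error of a learned solution by a data-driven loss when the diffusion coefficient is known and uncontrolled, and they left the general case open. We prove such bounds for uniformly elliptic models in every dimension and on every time horizon, with no smallness condition. They control the value function, its gradient and Hessian, the $q$-function, and the policy in the uniform norm. For a one-step loss with time step $h$, the stability constant for the policy is of order $\ln(1/h)$, and this order is optimal. For a fixed-point loss based on rollouts, the logarithm can be removed: with smooth data, all five errors are at most a constant times the loss plus $h$. Under the hypotheses of \cite{MWZZ}, the discretization error of the value function and its gradient improves from $\sqrt h$ to $h$. The main tool is a second-order regularity estimate for approximate solutions of the soft Bellman equation.
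\end{abstract}

\noindent{\bf Keywords.} Reinforcement learning, exploratory HJB equation, controlled diffusion, a posteriori estimate, Evans--Krylov theorem.

\section{Introduction}

The classical solution of a stochastic control problem requires the coefficients of the dynamics and the reward functions. In many applications one has only observations of states and rewards, and reinforcement learning (RL) aims to find an optimal policy from these. A learning procedure ends with some candidate solution, and one must then decide whether the candidate is accurate. Since the model is unknown, this calls for an {\it a posteriori} estimate, which bounds the error by a quantity determined by the data.

We work in the exploratory formulation of Wang, Zariphopoulou, and Zhou \cite{WZZ}. Here the optimal policy is a Gibbs density whose exponent is the $q$-function of Jia and Zhou \cite{JZ}. The $q$-function involves the gradient of the value function, and also its Hessian when the control enters the diffusion coefficient. A uniform bound on the policy error is therefore a bound on derivatives. For known models, derivative estimates underlie the convergence results for policy iteration in \cite{MWZ,TWZ}; see \cite{Miao,PI} for recent progress on controlled diffusions. For unknown models, convergence results include Tang and Zhou \cite{TZ} on $q$-learning and Mou \cite{Mou} on off-policy learning.

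Our starting point is the paper of Ma, Wang, Zhang, and Zhou \cite{MWZZ}. They assume that the terminal reward is known and that the diffusion coefficient $\sigma$ is known and uncontrolled. From the Bismut--Elworthy--Li formula they build a fixed-point loss for the gradient and the Gibbs exponent. Their main estimate \cite[Theorem 3.9]{MWZZ} has the form
\begin{equation}\label{old}
\text{uniform error}\ \le\ C\,(\text{loss}+\sqrt h\,),
\end{equation}
where $h$ is the time step and the horizon $T$ is small. They reach a general $T$ by training successively on short intervals, with a constant exponential in $T$. They also treat a controlled $\sigma$ in dimension one, when the discount rate is large and the controlled part of $\sigma$ is small \cite[Theorem 6.4]{MWZZ}. Among their open problems are the general controlled diffusion case, even with known $\sigma$, and the case of an unknown diffusion coefficient or terminal reward.

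This paper resolves these two problems for uniformly elliptic models. The loss of \cite{MWZZ} cannot be formed without knowing $\sigma$, so we use two other losses. The first is a one-step Bellman residual. Theorem \ref{thm-main} shows that it controls the errors of the value function and its gradient with a constant independent of $h$. It controls the errors of the Hessian, the $q$-function, and the policy with a constant of order $\ln(1/h)$. The candidate need only be measurable, and its loss need not be small. Given the regularity of the true solution, the constants grow linearly in $T$, and one version of the estimate is uniform in the temperature. Under the hypotheses of \cite{MWZZ} we obtain \eqref{old} for every $T$, with $h$ in place of $\sqrt h$ for the value function and its gradient.

Example \ref{eg-log} shows that the logarithm is necessary for this loss when $\sigma$ is controlled. Our second loss compares a candidate $q$-function with the one obtained by running its own Gibbs policy. For this loss, Theorem \ref{thm-fixed} gives, after an explicit smoothing step,
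\[
\text{uniform error}\ \le\ C\,(\text{loss}+h)
\]
for all five quantities when the data are smooth. At the level of regularity assumed in \cite{MWZZ}, but with controlled $\sigma$, the last term becomes $\sqrt h\,(1+\ln(1/h))$. Near the solution, this loss also bounds the error of the candidate from below.

Several recent papers study neighboring questions. Pham, Zhang, and Zhu \cite{PZZ} compare the exact solution of the soft Bellman equation with the continuous-time problem. For uncontrolled $\sigma$, they obtain the order $h|\ln h|$ for values and for the performance of policies. Jiao et al.\ \cite{Jiao}, again for uncontrolled $\sigma$, follow continuous-time residuals through an approximate policy iteration. Hernandez et al.\ \cite{HQZZ} allow an unknown, controlled $\sigma$ in a policy gradient method; their convergence bound takes the critic error as an input. Jia et al.\ \cite{JOPZ} learn gradients and Hessians for black-box equations whose nonlinearity can be evaluated, and Zhao and Long \cite{ZL} derive Hessian error bounds from stochastic residuals of a given equation. We know of no earlier uniform estimate of the Hessian or the policy by a model-free loss for general controlled diffusions.

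The proof draws on regularity theory. We use Caffarelli's iteration of quadratic approximations \cite{Caf}, in the parabolic form of Wang \cite{Wang}, and stop it at the microscopic scale as in Avellaneda and Lin \cite{AL}. The logarithm is a discrete counterpart of the BMO bound for the Hessian in \cite{CH}. The first step is a H\"older estimate by doubling of variables \cite{IL} and reflection coupling \cite{LR}, a method developed for dynamic programming equations in \cite{LP,AP}. For such equations, Krylov--Safonov and $C^{1,\gamma}$ estimates are proved in \cite{ABP,BPR}. We need an estimate of second order that is {\it linear} in the residual. The linearity comes from an inequality for Gibbs functionals, Lemma \ref{lem-gibbs}.

In \S\ref{sect-problem} we formulate the problem and outline the approach. The one-step loss is studied in \S\ref{sect-main} and the fixed-point loss in \S\ref{sect-fixed}. The stability estimate behind both is proved in \S\ref{sect-stab}. Remaining questions are listed in \S\ref{sect-concl}, and the Appendix contains three technical proofs.

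\section{Problem Formulation}\label{sect-problem}

\noindent{\bf Notations.} The action space $A$ is a Borel subset of a Euclidean space with volume $|A|\in(0,\infty)$, and $\lambda>0$ is the temperature.
\begin{itemize}
\item $B_R$ is the closed ball of radius $R$ about $0\in\R^d$, and $\Gamma:\Gamma':=\tr(\Gamma^\top\Gamma')$. We put $\jb x:=(1+|x|^2)^{1/2}$, and $\ell(s):=1+\ln(1/s)$ for $s\in(0,1]$.
\item For $z=(t,x)$ and $z'=(t',x')$, let $\dd(z,z'):=|t-t'|^{1/2}+|x-x'|$. We write $\nm\phi$ for the supremum of $|\phi|$ and $[\phi]_\alpha$ for the $\alpha$-H\"older seminorm with respect to $\dd$. If $\phi$ depends on $a\in A$, both are taken uniformly in $a$. The norm $\|\phi\|_{2+\alpha}$ is the sum of $\nm\cdot+[\cdot]_\alpha$ over $\phi,\phi_t,\phi_x,\phi_{xx}$.
\item $\cB(A)$ is the space of bounded Borel functions on $A$. For $p\in\cB(A)$,
\[
M[p]:=\lambda\ln\int_Ae^{p(a)/\lambda}da,\qquad \pi^p:=e^{(p-M[p])/\lambda}.
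\]
For a function of $(z,a)$, these operations are applied at each $z$.
\end{itemize}
The functional $M$ is convex, and for $p,p'\in\cB(A)$,
\begin{gather}
\inf_A(p'-p)\le M[p']-M[p]\le\sup_A(p'-p),\label{mono}\\
0\le M[p']-M[p]-\int_A(p'-p)\pi^pda\le\min\Big\{\frac{\nm{p'-p}^2}{2\lambda},\,2\nm{p'-p}\Big\}.\label{hoeff}
\end{gather}
Indeed, $M[p']-M[p]=\lambda\ln\int_Ae^{(p'-p)/\lambda}\pi^pda$, so \eqref{hoeff} follows from Jensen's inequality, Hoeffding's lemma, and \eqref{mono}. By \eqref{mono} we also have
\begin{equation}\label{pol}
\lambda\nm{\ln(\pi^{p'}/\pi^p)}\le2\nm{p'-p}.
\end{equation}

\subsection{Entropy-regularized control of drift and volatility}

Let $b,\sigma,r$ be functions on $[0,T]\times\R^d\times A$ with values in $\R^d,\R^{d\times d},\R$, and let $g:\R^d\to\R$. Put $\Sigma:=\sigma\sigma^\top$ and
\[
\cL\phi(z,a):=\phi_t(z)+b(z,a)\cdot\phi_x(z)+\tfrac12\Sigma(z,a):\phi_{xx}(z).
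\]
Under a feedback density $\pi(t,x,a)$, the exploratory state $X$ has drift $\int_Ab\pi\,da$ and diffusion matrix $\int_A\Sigma\pi\,da$. The objective is to maximize
\[
\E\Big[g(X_T)+\int_t^T\!\!\int_A\big((r-\lambda\ln\pi)\pi\big)(l,X_l,a)\,da\,dl\ \Big|\ X_t=x\Big].
\]
The associated exploratory HJB equation \cite{WZZ} is
\begin{equation}\label{HJB}
u^*_t+M[p^*]=0,\quad u^*(T,\cdot)=g,\qquad\text{where}\quad p^*:=b\cdot u^*_x+\tfrac12\Sigma:u^*_{xx}+r.
\end{equation}
The optimal $q$-function \cite{JZ} and the optimal policy are
\begin{equation}\label{wstar}
w^*:=\cL u^*+r=p^*-M[p^*],\qquad \pi^*:=\pi^{w^*}=\pi^{p^*}.
\end{equation}
In particular $M[w^*]=0$. We wish to approximate $u^*,u^*_x,u^*_{xx},w^*$, and $\pi^*$ without knowing $b,\sigma,r$, or $g$.

\subsection{Outline of the approach}

Let $W$ be a $d$-dimensional Brownian motion. The state under a constant action $a$ solves
\[
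X^{t,x,a}_{t'}=x+\int_t^{t'}b(l,X^{t,x,a}_l,a)\,dl+\int_t^{t'}\sigma(l,X^{t,x,a}_l,a)\,dW_l.
\]
For a time step $h\le1$, the observable substitute for $\cL$ is
\[
D\phi(t,x,a):=\frac1h\Big(\E\big[\phi(t+h,X^{t,x,a}_{t+h})\big]-\phi(t,x)\Big).
\]
For $\phi\in C^{1,2}$ with derivatives of polynomial growth, It\^o's formula gives
\begin{equation}\label{ito}
D\phi(t,x,a)=\frac1h\,\E\int_t^{t+h}\cL\phi(l,X^{t,x,a}_l,a)\,dl.
\end{equation}
Replacing $\cL$ by $D$ in $M[\cL u^*+r]=0$ leads to the soft Bellman equation. Its use in RL is standard; see \cite{PZZ}, and \cite{Baird} for the scaling by $1/h$.

Suppose that $u$ solves this equation up to a residual $\eps$, and ignore the discretization error for the moment. The maximum principle gives $\nm{u-u^*}\le T\eps$. This bounds the error $D(u-u^*)$ of the $q$-function only by $2T\eps/h$. The contraction argument of \cite{MWZZ} does not remove the factor $1/h$, because the kernel that represents a Hessian has a nonintegrable singularity in time. We instead approximate $u-u^*$ by quadratic polynomials on a geometric sequence of scales, down to $\sqrt h$. Each scale changes the polynomial by $O(\eps)$, and there are $O(\ell(h))$ scales.

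A learned function need not be differentiable. We extract its derivatives with Gaussian weights, as in \cite{FTW}; see also \cite{JOPZ}. For $s>0$ and a standard normal vector $\xi$ in $\R^d$, let
\[
\nabla_s\phi(t,x):=\frac1s\,\E[\phi(t,x+s\xi)\,\xi],\qquad
\nabla^2_s\phi(t,x):=\frac1{s^2}\,\E\big[\phi(t,x+s\xi)(\xi\xi^\top-I_d)\big].
\]
For smooth $\phi$, these equal $\E[\phi_x(t,x+s\xi)]$ and $\E[\phi_{xx}(t,x+s\xi)]$.

\section{Controlled Diffusion Coefficients and General Time Horizon}\label{sect-main}

The next two assumptions are in force throughout.

\begin{assum}\label{assum-model}
There are constants $L_0,L_1,L_*\ge1$ and $\gamma\in(0,1]$ with the following properties.

(i) $b,\sigma,r$ are Borel, $|b|,|\sigma|,|r|\le L_0$, and $\Sigma\ge L_0^{-1}I_d$.

(ii) $[b]_1,[\sigma]_1,[r]_1\le L_1$.

(iii) Equation \eqref{HJB} has a classical solution with $\nm{u^*_x}+\nm{u^*_{xx}}+[u^*_x]_\gamma+[u^*_{xx}]_\gamma\le L_*$.
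\end{assum}

\begin{assum}\label{assum-data}
Given $(t,x,a)$, the environment returns a sample of $X^{t,x,a}_{t+h}$ and the reward accumulated along the path during $[t,t+h]$. If $t+h=T$, it also returns the terminal reward.
\end{assum}

\begin{rem}\label{rem-assum}
(i) Assumption 3.1 of \cite{MWZZ} requires $\sigma$ to be uncontrolled and $u^*_x,u^*_{xx},u^*_{xxx}$ to be bounded. It implies Assumption \ref{assum-model} with $\gamma=1$. Indeed, $u^*_t$ is then Lipschitz in $x$ by \eqref{HJB}. Hence $\phi:=u^*(t,\cdot)-u^*(t',\cdot)$ has $\nm{\phi_x}=O(|t-t'|)$, and interpolation with the bound on $\phi_{xxx}$ gives $\nm{\phi_{xx}}=O(|t-t'|^{1/2})$.

(ii) Only the expectation of the accumulated reward is used. One reward signal at a uniformly distributed time in $[t,t+h]$ would serve equally well. Thus the data allowed by \cite[Assumption 3.3]{MWZZ} suffice.
\end{rem}

The following condition is used only where stated.

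\begin{assum}\label{assum-smooth}
$\gamma=1$, and for some $\beta\in(0,1)$ each of $b,\sigma,r,u^*_t,u^*_x,u^*_{xx}$ has finite norm $\|\cdot\|_{2+\beta}$.
\end{assum}

A constant $C$ depends only on $d,L_0,L_1,\gamma$. A constant $C_*$ may depend also on $\lambda,|A|,T,L_*$, and on the data of Assumption \ref{assum-smooth} when it is imposed. Neither depends on $h$ or on the candidate solution. We use without comment the standard bounds $\E|X^{t,x,a}_l-x|^k\le Ch^{k/2}$ for $l\in[t,t+h]$ and $0<k\le4$.

Fix an integer $K\ge T$, and let $h:=T/K$ and $t_k:=kh$. Let $\cU$ be the set of Borel functions $u$ on $\{t_0,\dots,t_K\}\times\R^d$ such that $u(T,\cdot)=g$ and $u-g$ is bounded. Since $u^*_t$ is bounded, $u^*\in\cU$. Let $\cW$ be the space of bounded Borel functions on $\{t_0,\dots,t_{K-1}\}\times\R^d\times A$. All errors are measured at the times $t_0,\dots,t_{K-1}$. With $\Delta X:=X^{t,x,a}_{t+h}-x$, define the functions of $(t,x,a)$
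\[
r_h:=\frac1h\,\E\int_t^{t+h}r(l,X^{t,x,a}_l,a)\,dl,\qquad b_h:=\frac1h\,\E[\Delta X],\qquad\Sigma_h:=\frac1h\,\E[\Delta X\Delta X^\top].
\]
We introduce a mapping $\Psi:\cU\to\cW$, the Bellman residual, and the one-step loss:
\begin{equation}\label{loss}
\Psi(u):=Du+r_h,\qquad\cR(u):=\nm{M[\Psi(u)]},\qquad J(u,w):=\nm{\Psi(u)-w}+\nm{M[w]}.
\end{equation}
By \eqref{mono}, $\cR(u)\le J(u,w)$. The functions $r_h,b_h,\Sigma_h$, and $\Psi(u)$ are expectations of observed quantities. In particular, $g$ enters only through the terminal reward observed in the last step.

The first result describes the discretization error. It is proved in the Appendix.

\begin{prop}\label{prop-cons}
(i) We have $[w^*]_\gamma\le CL_*$, $\cR(u^*)\le\nm{\Psi(u^*)-w^*}\le CL_*h^{\gamma/2}$, and
\begin{equation}\label{moments}
\nm{r_h-r}+\nm{b_h-b}+\nm{\Sigma_h-\Sigma}\le C\sqrt h.
\end{equation}

(ii) If $\sigma$ does not depend on $a$, then $\cR(u^*)\le CL_*(1+L_*/\lambda)h^\gamma$.

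(iii) Under Assumption \ref{assum-smooth}, the left side of \eqref{moments} is at most $C_*h$. Moreover, there is $u^1$ with $u^1(T,\cdot)=0$ and $\|u^1\|_{2+\beta}\le C_*$ such that
\[
\nm{\Psi(u^*+hu^1)-w^*}\le C_*h,\qquad\cR(u^*+hu^1)\le C_*h^{1+\beta/2}.
\]
\end{prop}

The second result is the stability estimate, proved in \S\ref{sect-stab}. We extend $b,\sigma$ to all $t\ge0$ by replacing $t$ with $\min\{t,T\}$.

\begin{prop}\label{prop-stab}
Let $q$ and $\varphi$ be bounded Borel functions on $h\N_0\times\R^d\times A$ and $h\N_0\times\R^d$, respectively. Suppose that for some $L>0$ and $\eps\ge0$, and all $z,z'\in h\N_0\times\R^d$,
\begin{equation}\label{stab-hyp}
M[q(z)]=0,\qquad\nm{q(z)-q(z')}\le L\big(\dd(z,z')+\sqrt h\big)^\gamma,\qquad\big|M[q(z)+D\varphi(z)]\big|\le\eps.
\end{equation}
Put $\Lambda_L:=(1+L/\lambda)^{1/\gamma}$ and
$N:=\min\big\{\Lambda_L^2\nm\varphi,\ \nm\varphi+L^{\frac2{2+\gamma}}\nm\varphi^{\frac\gamma{2+\gamma}}\big\}$.
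Then, for all $s\in[\sqrt h,1]$,
\[
\nm{\nabla_s\varphi}\le C(\Lambda_L\nm\varphi+\eps),\qquad\nm{\nabla^2_s\varphi}\le C(N+\ell(s)\eps),\qquad\nm{D\varphi}\le C(N+\ell(h)\eps).
\]
\end{prop}

We can now state the main theorem.

\begin{thm}\label{thm-main}
Let $d\ge1$ and $T>0$ be arbitrary. Let $(u,w)\in\cU\times\cW$, $J:=J(u,w)$, and $s\in[\sqrt h,1]$.

(i) With $\eps:=J+L_*h^{\gamma/2}$ and $\Lambda:=(1+L_*/\lambda)^{1/\gamma}$,
\begin{align}
\nm{u-u^*}+\nm{\nabla_su-u^*_x}&\le C(1+T\Lambda)\,\eps+CL_*s^{1+\gamma},\label{est1}\\
\nm{\nabla^2_su-u^*_{xx}}&\le C\big(\ell(s)+T\Lambda^2\big)\eps+CL_*s^\gamma,\label{est2}\\
\nm{w-w^*}+\lambda\nm{\ln(\pi^w/\pi^*)}&\le C\big(\ell(h)+T\Lambda^2\big)\eps.\label{est3}
\end{align}
In \eqref{est2} and \eqref{est3}, the term $T\Lambda^2\eps$ may be replaced by $T\eps+L_*^{\frac2{2+\gamma}}(T\eps)^{\frac\gamma{2+\gamma}}$, in which $\lambda$ does not appear.

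(ii) Suppose that $\sigma$ does not depend on $a$. Put $\bar v:=\nabla_{\sqrt h}\,u$ and $\bar p:=b_h\cdot\bar v+r_h$. Then, with $C_*$ independent of $T$,
\begin{align*}
\nm{u-u^*}+\nm{\bar v-u^*_x}&\le C_*(1+T)(J+h^\gamma),\\
\nm{\bar p-(b\cdot u^*_x+r)}+\lambda\nm{\ln(\pi^{\bar p}/\pi^*)}&\le C_*(1+T)(J+h^\gamma)+C_*\sqrt h.
\end{align*}

(iii) Under Assumption \ref{assum-smooth}, with $\sigma$ again allowed to depend on $a$,
\begin{gather*}
\nm{u-u^*}+\nm{\nabla_su-u^*_x}\le C_*(J+s^2),\qquad\nm{\nabla^2_su-u^*_{xx}}\le C_*\big(\ell(s)J+s^2\big),\\
\nm{w-w^*}+\lambda\nm{\ln(\pi^w/\pi^*)}\le C_*\big(\ell(h)J+h\big).
\end{gather*}
\end{thm}

\begin{proof}
We compare $u$ with a reference function $\tilde u\in\cU$ that satisfies $\nm{\Psi(\tilde u)-w^*}\le L'h^{\gamma/2}$ for some $L'\ge L_*$. Put
\[
\varphi:=u-\tilde u,\qquad q:=\Psi(\tilde u)-M[\Psi(\tilde u)],\qquad\eps':=J+\cR(\tilde u).
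\]
Then $M[q]=0$ and $\nm{q-w^*}\le2L'h^{\gamma/2}$. Since $[w^*]_\gamma\le CL_*$, the second condition in \eqref{stab-hyp} holds with $L=CL'$. Also $M[q+D\varphi]=M[\Psi(u)]-M[\Psi(\tilde u)]$, so the third holds with $\eps'$. For $k\ge K$, set $\varphi(kh,\cdot):=0$ and $q(kh,\cdot):=q(t_{K-1},\cdot)$. As $\varphi(T,\cdot)=0$, all of \eqref{stab-hyp} now holds on $h\N_0\times\R^d$.

By \eqref{mono}, $\sup_AD\varphi\ge-\eps'$ and $\inf_AD\varphi\le\eps'$. Hence $\nm{\varphi(t_k,\cdot)}\le\nm{\varphi(t_{k+1},\cdot)}+h\eps'$, and $\nm\varphi\le T\eps'$. Proposition \ref{prop-stab} then gives
\begin{equation}\label{diff}
\begin{gathered}
\nm\varphi+\nm{\nabla_s\varphi}\le C(1+T\Lambda_L)\eps',\\
\nm{\nabla_s^2\varphi}\le C(\ell(s)+T\Lambda_L^2)\eps',\qquad\nm{D\varphi}\le C(\ell(h)+T\Lambda_L^2)\eps'.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{wsplit}
w-w^*=(w-\Psi(u))+D\varphi+(\Psi(\tilde u)-w^*),
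\end{equation}
and in each case the policy estimate will follow from \eqref{pol}.

(i) Take $\tilde u=u^*$. By Proposition \ref{prop-cons}-(i), we may take $L=CL_*$, and $\eps'\le C\eps$. Taylor's formula and $\E\xi=0$ give $\nm{\nabla_su^*-u^*_x}\le CL_*s^{1+\gamma}$ and $\nm{\nabla^2_su^*-u^*_{xx}}\le CL_*s^\gamma$. With \eqref{diff} and \eqref{wsplit}, this proves \eqref{est1}--\eqref{est3}. The last assertion follows by using the second entry in the definition of $N$.

(ii) Take $\tilde u=u^*$ again. Now $\eps'\le J+C_*h^\gamma$ by Proposition \ref{prop-cons}-(ii), and $s^{1+\gamma}\le h^\gamma$ for $s=\sqrt h$. This gives the first estimate. The second follows from the first and \eqref{moments}, because $p^*-(b\cdot u^*_x+r)$ does not depend on $a$.

(iii) Take $\tilde u=u^*+hu^1$. Then $L\le C_*$ and $\eps'\le J+C_*h^{1+\beta/2}$, while $\ell(h)h^{1+\beta/2}\le C_*h$. The differences $\tilde u-u^*$, $\nabla_s\tilde u-u^*_x$, and $\nabla_s^2\tilde u-u^*_{xx}$ are bounded by $C_*(h+s^2)$, and $h\le s^2$. We conclude by \eqref{diff} and \eqref{wsplit}.
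\end{proof}

\begin{rem}\label{rem-zero}
(i) The functions $u^*_x$ and $b\cdot u^*_x+r$ in part (ii) are the pair estimated in \cite[Theorem 3.9]{MWZZ}. Under the hypotheses of that theorem we have $\gamma=1$, by Remark \ref{rem-assum}.

(ii) The minimum of $J$ is zero. Define $u_h\in\cU$ backward from $g$ by
\[
u_h(t_k,x):=h\,M\Big[a\mapsto\tfrac1h\E\big[u_h(t_{k+1},X^{t_k,x,a}_{t_{k+1}})\big]+r_h(t_k,x,a)\Big],
\]
and let $w_h:=\Psi(u_h)$. Then $J(u_h,w_h)=0$. In particular, the optimal policy $\pi^{w_h}$ of the discrete-time problem converges to $\pi^*$ uniformly, with order $h$ under Assumption \ref{assum-smooth}.
\end{rem}

The factor $\ell(h)$ in front of $J$ cannot be improved, even for a scalar model with constant coefficients.

\begin{eg}\label{eg-log}
Let $d=T=\lambda=1$, $A=[1,2]$, $\sigma=\sqrt{2a}$, and $b=r=g=0$. Then $u^*=0$, $w^*=0$, and $\pi^*=1$. We claim that for all $h=1/K\le\frac13$ and $\eps\in(0,1]$ there is $(u,w)\in\cU\times\cW$ with
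\[
J(u,w)\le C\eps,\qquad\nm{w-w^*}=\nm{\ln(\pi^w/\pi^*)}\ge\tfrac12\,\eps\ln(1/h).
\]

Let $F(y):=\ln\int_1^2e^{ay}da$, so that $F(0)=0$, $1\le F'\le2$, and $0\le F''\le1$. Fix a smooth $\psi$ with $\psi(y)=0$ for $y\le0$ and $\psi(y)=y$ for $y\ge1$. Put
\[
\varrho:=h+t+x^2,\qquad\theta:=\eps\,\psi(-\ln\varrho),\qquad u:=\tfrac12\theta x^2-tF(\theta),\qquad w:=a\theta-F(\theta).
\]
Since $\theta=0$ where $\varrho\ge1$, we have $(u,w)\in\cU\times\cW$. Clearly $M[w]=0$. Differentiation gives $|\theta_t|+|\theta_{xx}|\le C\eps/\varrho$ and $|\theta_x|\le C\eps/\sqrt\varrho$. As $t+x^2\le\varrho$, it follows that $|u_t+F(\theta)|+|u_{xx}-\theta|\le C\eps$. Thus $|\cL u-w|\le C\eps$. As $\varrho\ge h$, we also have
\[
|w(l,y,a)-w(t,x,a)|\le C\eps\big(|l-t|/h+|y-x|/\sqrt h\big).
\]
By \eqref{ito}, $\nm{\Psi(u)-w}\le C\eps$. Finally, $w(0,0,2)-w(0,0,1)=\eps\ln(1/h)$, which proves the claim.

Taking $\eps=1/\ln(1/h)$ shows that $J$ and $h$ can both tend to zero while the policy fails to converge uniformly.
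\end{eg}

We close this section with the discounted problem. Let $b,\sigma,r$ be independent of $t$, and let $\nu>0$ be the discount rate. The HJB equation is $\nu u^*=M[p^*]$, and $w^*:=p^*-\nu u^*$. For $h\in(0,1]$ and bounded Borel functions $u(x)$ and $w(x,a)$, define $J$ by \eqref{loss} with $\Psi(u):=Du-\nu u+r_h$.

\begin{cor}\label{cor-disc}
Suppose that the discounted equation has a bounded classical solution satisfying the bound in Assumption \ref{assum-model}-(iii). Then, for every $d\ge1$ and $\nu>0$, Theorem \ref{thm-main}-(i) holds with $1/\nu$ in place of $T$.
\end{cor}

\begin{proof}
By \eqref{ito} and $[p^*]_\gamma\le CL_*$, we have $\nm{\Psi(u^*)-w^*}\le CL_*h^{\gamma/2}$. Hence $\varphi:=u-u^*$ satisfies $|M[w^*+D\varphi]-\nu\varphi|\le C\eps$. By \eqref{mono},
\[
\nu\varphi(x)\le h^{-1}\big(\sup\varphi-\varphi(x)\big)+C\eps.
\]
Taking a maximizing sequence, and arguing likewise for the infimum, we get $\nu\nm\varphi\le C\eps$. Therefore $|M[w^*+D\varphi]|\le C\eps$, and Proposition \ref{prop-stab} applies with $q=w^*$. The proof ends as before; \eqref{wsplit} acquires the extra term $-\nu\varphi$, which is bounded by $C\eps$.
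\end{proof}

\section{A Fixed-Point Loss without the Logarithm}\label{sect-fixed}

The loss $J$ involves a difference quotient of the candidate $u$, so uniform closeness of $u$ to $u^*$ does not make it small. We now introduce a loss that depends on $w$ alone. As in \cite{MWZZ}, it measures the defect in a fixed-point relation between two mappings given by expectations.

For $w\in\cW$, consider the following rollout from $(t_k,x)$. At each time $t_j$, draw $a_j$ from $\pi^w(t_j,X_{t_j},\cdot)$ and hold it until $t_{j+1}$. Define $\Phi:\cW\to\cU$ by
\[
\Phi(w)(t_k,x):=\E\Big[g(X_T)+\sum_{j=k}^{K-1}\Big(\int_{t_j}^{t_{j+1}}r(l,X_l,a_j)\,dl-\lambda h\ln\pi^w(t_j,X_{t_j},a_j)\Big)\Big].
\]
Equivalently, $u=\Phi(w)$ is the unique solution in $\cU$ of the backward recursion
\begin{equation}\label{eval}
\int_A\big(\Psi(u)-\lambda\ln\pi^w\big)\pi^w\,da=0.
\end{equation}
The fixed-point loss is
\[
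\hat J(w):=\nm{\Psi(\Phi(w))-w}.
\]
It is determined by the data: $h\Psi(\Phi(w))(t_k,x,a)$ is the expected return of a rollout whose first action is forced to be $a$, minus that of an unforced rollout. The recursion \eqref{eval}, written for the bounded function $u-g$, shows that $\hat J$ is continuous on $\cW$. The pair in Remark \ref{rem-zero} satisfies \eqref{eval}, so $\hat J(w_h)=0$.

The next lemma reflects the classical fact that policy improvement is a Newton step \cite{PB}.

\begin{lem}\label{lem-newton}
For every $w\in\cW$, $\cR(\Phi(w))\le\min\{\hat J(w)^2/(2\lambda),\,2\hat J(w)\}$.
\end{lem}

\begin{proof}
Let $w':=\Psi(\Phi(w))$. Since $\lambda\ln\pi^w=w-M[w]$, equation \eqref{eval} reads $M[w]+\int_A(w'-w)\pi^wda=0$. Apply \eqref{hoeff} with $p=w$ and $p'=w'$.
\end{proof}

\begin{thm}\label{thm-fixed}
Let $\tau:=\ell(h)h^{\gamma/2}$ in general, and $\tau:=h$ under Assumption \ref{assum-smooth}. Let $w\in\cW$ and $\hat J:=\hat J(w)$.

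(i) Put $s:=\max\{\sqrt h,\min\{1,\hat J\}^{2/\gamma}\}$ and
\[
\bar u:=\Phi(w),\quad\bar v:=\nabla_s\bar u,\quad\bar\theta:=\nabla^2_s\bar u,\quad\bar p:=b_h\cdot\bar v+\tfrac12\Sigma_h:\bar\theta+r_h,\quad\bar w:=\bar p-M[\bar p].
\]
Then
\begin{equation}\label{fixed-est}
\nm{\bar u-u^*}+\nm{\bar v-u^*_x}+\nm{\bar\theta-u^*_{xx}}+\nm{\bar w-w^*}+\nm{\ln(\pi^{\bar w}/\pi^*)}\le C_*(\hat J+\tau).
\end{equation}
If $0<\hat J\le1$, the right side may be replaced by $C_*(\hat J^2\ell(\hat J)+\tau)$.

(ii) The error of $w$ itself satisfies
\begin{equation}\label{exact}
\big|\,\nm{w-w^*}-\hat J\,\big|\le C_*\big(\ell(h)\hat J^2+\tau\big).
\end{equation}
Moreover, there is $c_*>0$, with the same dependence as $C_*$, such that
\begin{equation}\label{two}
\tfrac12\hat J-C_*\tau\le\nm{w-w^*}\le\tfrac32\hat J+C_*\tau
\end{equation}
whenever $h\le c_*$ and $\min\{\hat J,\nm{w-w^*}\}\le c_*/\ell(h)$.
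\end{thm}

\begin{proof}
We apply Theorem \ref{thm-main}-(i) or (iii) to the pair $(\bar u,\Psi(\bar u))$. Its one-step loss is $\cR(\bar u)$, which is at most $C_*\min\{\hat J^2,\hat J\}$ by Lemma \ref{lem-newton}.

(i) By the choice of $s$, and since $\ell(s)\le\ell(h)$, the first three terms in \eqref{fixed-est} are bounded by
\[
C_*\big(\ell(s)\min\{\hat J^2,\hat J\}+\min\{1,\hat J\}^2+\tau\big).
\]
If $\hat J\ge1$, then $\ell(s)=1$. If $0<\hat J\le1$, then $\ell(s)\le\frac2\gamma\ell(\hat J)$ and $\hat J\ell(\hat J)\le1$. This gives both bounds for these three terms. By \eqref{moments} and its improvement in Proposition \ref{prop-cons}-(iii), the same bounds hold for $\nm{\bar p-p^*}$. The last two terms are then estimated by \eqref{wstar}, \eqref{mono}, and \eqref{pol}.

(ii) The left side of \eqref{exact} is at most $\nm{\Psi(\bar u)-w^*}$, so \eqref{exact} follows from Theorem \ref{thm-main}. Fix its constant $C_*$ and put $\omega:=C_*\ell(h)$. To obtain \eqref{two}, it suffices to show that $\omega\hat J\le\frac12$. This is clear if $\hat J\le c_*/\ell(h)$ and $c_*$ is small.

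Suppose instead that $\nm{w-w^*}\le c_*/\ell(h)$, and let $m:=\nm{w-w^*}+2C_*\tau$. Since $\ell(h)\tau\to0$ as $h\to0$, we have $4\omega m<1$ if $c_*$ is small. For $y\in[0,1]$ put $j(y):=\hat J((1-y)w_h+yw)$. By \eqref{exact}, $\nm{w_h-w^*}\le C_*\tau$. Applying \eqref{exact} along the segment gives $j(y)\le m+\omega j(y)^2$. Thus $j$ never takes the value $1/(2\omega)$. As $j$ is continuous and $j(0)=0$, we conclude that $\hat J=j(1)<1/(2\omega)$.
\end{proof}

\begin{rem}
By \eqref{two}, a good uniform approximation of $w^*$ has a small loss, whatever its derivatives may be. One can therefore minimize $\hat J$ over a parametric class by any method and use \eqref{fixed-est} as a stopping criterion.
\end{rem}

\section{The Stability Estimate}\label{sect-stab}

This section proves Proposition \ref{prop-stab}. Replacing $q(z)$ by its value at a nearby point in \eqref{stab-hyp} creates an additive error that does not vanish with $\eps$. The following lemma trades that error for a small perturbation of the nonlinearity.

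\begin{lem}\label{lem-gibbs}
Let $\mu\in[0,1]$, and let $q,q'\in\cB(A)$ satisfy $M[q]=M[q']=0$ and $\nm{q-q'}\le\lambda\mu/3$. Then, for every $p\in\cB(A)$,
\[
(1-\mu)M[q'+p]+\mu\inf_Ap\ \le\ M[q+p]\ \le\ (1-\mu)M[q'+p]+\mu\sup_Ap.
\]
\end{lem}

\begin{proof}
By scaling, let $\lambda=1$. Then $e^q$ and $e^{q'}$ are probability densities, and $e^q\ge(1-\mu/3)e^{q'}$. Put $Y:=\int_Ae^{q+p}da$ and $Y':=\int_Ae^{q'+p}da$. Each inequality is unchanged when a constant is added to $p$.

For the lower bound, assume $\inf p=0$. Then $Y-1=\int_Ae^q(e^p-1)da\ge(1-\mu)(Y'-1)$. By concavity, $\ln Y\ge\ln(\mu+(1-\mu)Y')\ge(1-\mu)\ln Y'$.

For the upper bound, assume $\sup p=0$, so that $Y'\le1$. If $Y'\le1/e$, then $\ln Y\le\ln Y'+\mu/3\le(1-\mu)\ln Y'$. If $Y'>1/e$, we use $1-Y\ge(1-\mu/3)(1-Y')$ to get
\[
\ln Y-\ln Y'\le\frac{Y-Y'}{Y'}\le\frac{e\mu}3(1-Y')\le-\mu\ln Y'.\qedhere
\]
\end{proof}

After rescaling, we shall be in the following situation.

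\begin{defn}\label{def-flat}
Let $\delta\in(0,\frac14]$. A {\it $\delta$-flat system} consists of a step $h\le\delta$, Borel coefficients $b,\sigma$ on $[0,\infty)\times\R^d\times A$, a functional $G:\cB(A)\to\R$, and a Borel function $f$ on $(h\N_0\cap[0,1])\times\R^d$, such that:

(a) $|b|\le\delta$, $[b]_1<\infty$, $|\sigma|\le L_0$, $\sigma\sigma^\top\ge L_0^{-1}I_d$, and $[\sigma]_1\le\delta$;

(b) $G$ is convex, $G[0]=0$, and \eqref{mono} holds with $G$ in place of $M$;

(c) $|f(t,x)|\le\jb x^3$ everywhere, and for grid times $t\le1-h$ and $|x|\le1/\delta$,
\[
G^+[Df(t,x)]\ge-\delta,\qquad G^-[Df(t,x)]\le\delta,
\]
where $G^+[p]:=(1-\delta)G[p]+\delta\sup_Ap$ and $G^-[p]:=(1-\delta)G[p]+\delta\inf_Ap$.

For such a system, $D$ and $\cL$ refer to its own step and coefficients.
\end{defn}

Note that $G^-\le G\le G^+$, and that $G^\pm$ also satisfy \eqref{mono}. Let $\cQ$ be the space of polynomials $P(t,x)=c_0+c_1t+v\cdot x+\frac12x^\top\Gamma x$ with $\Gamma$ symmetric, and put $|P|:=|c_1|+|v|+|\Gamma|$. We write $0$ for the point $(0,0)$. The next two lemmas are proved in the Appendix; the first is used to prove the second.

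\begin{lem}\label{lem-holder}
For each $R\ge1$ there are $\delta_R,C_R>0$, depending only on $d,L_0,R$, such that every $\delta$-flat system with $\delta\le\delta_R$ satisfies
\[
|f(t,x)-f(t,y)|\le C_R\big(|x-y|^{1/2}+h^{1/4}\big)\qquad\text{for grid times }t\le\tfrac12\text{ and }x,y\in B_R.
\]
\end{lem}

\begin{lem}\label{lem-improve}
There are constants $\kappa\in(0,\frac14]$, $\delta\in(0,\kappa^2]$, and $C_0$, depending only on $d,L_0,\gamma$, such that $\kappa^\gamma\le\frac12$ and the following holds. For every $\delta$-flat system there is $Q\in\cQ$ with $|Q|\le C_0$, $G[\cL Q(0)]=0$, and
\[
|f-Q|(t,x)\le\tfrac12\kappa^2\jb{x/\kappa}^3\qquad\text{for grid times }t\le\kappa^2\text{ and all }x\in\R^d.
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop-stab}]
We may assume $\varphi\not\equiv0$. Fix $\kappa,\delta,C_0$ from Lemma \ref{lem-improve}. Let $c\in(0,1)$ be a small constant, chosen in Step 1 in terms of $d,L_0,L_1,\gamma$. For $\rho\in(0,c]$ put
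\[
E:=\rho^{-2}\nm\varphi+L\rho^\gamma\,\mathbf 1_{\{L\rho^\gamma>c\lambda\}}.
\]
We shall prove that
\begin{equation}\label{goal}
\nm{\nabla_s\varphi}\le C\rho(E+\eps),\qquad\nm{\nabla^2_s\varphi}\le C(E+\ell(s)\eps),\qquad\nm{D\varphi}\le C(E+\ell(h)\eps).
\end{equation}
This suffices. The choice $\rho=c^{1/\gamma}/\Lambda_L$ gives $L\rho^\gamma\le c\lambda$ and $E\le C\Lambda_L^2\nm\varphi$, and it yields the gradient estimate. The choice $\rho=\min\{c,(\nm\varphi/L)^{1/(2+\gamma)}\}$ bounds $E$ by a multiple of the second entry in $N$.

By translation, it is enough to prove \eqref{goal} at the point $0$. Let
\[
\rho_j:=\kappa^j\rho,\qquad E_j:=6\delta^{-2}(2^{-j}E+\eps),
\]
and let $n$ be the least $j\ge0$ with $\rho_j^2<s^2/\delta$.

\smallskip\noindent{\it Step 1.} We construct $P_0=0,P_1,\dots,P_n\in\cQ$ such that
\begin{gather}
M[q(0)+\cL P_j(0)]=0,\label{P1}\\
|\varphi-P_j|(t,x)\le E_j\rho_j^2\jb{x/\rho_j}^3\quad\text{for grid times }t\le\rho_j^2\text{ and all }x,\label{P2}\\
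|P_j-P_{j-1}|\le C_0E_{j-1},\qquad|(P_j-P_{j-1})_x(0)|\le C_0\rho_{j-1}E_{j-1}\qquad(j\ge1).\label{P3}
\end{gather}
These hold for $j=0$. Suppose they hold up to some $j<n$. In this step the constants $C$ do not depend on $c$. Since $E_i\le2^{j-i}E_j$ for $i<j$, \eqref{P3} gives
\begin{equation}\label{Psize}
|P_j|\le2^{j+1}C_0E_j.
\end{equation}
With $z:=(\rho_j^2t,\rho_jx)$, define
\begin{gather*}
\hat h:=h/\rho_j^2,\qquad\hat b(t,x,a):=\rho_jb(z,a),\qquad\hat\sigma(t,x,a):=\sigma(z,a),\\
f(t,x):=\frac{(\varphi-P_j)(z)}{E_j\rho_j^2},\qquad G[p]:=\frac1{E_j}M\big[q(0)+\cL P_j(0)+E_jp\big].
\end{gather*}
Let $\hat D,\hat\cL$ be the corresponding operators. Brownian scaling gives $E_j\hat Df(t,x)=D(\varphi-P_j)(z)$.

We check that this system is $\delta$-flat. As $j<n$, we have $\hat h\le s^2/\rho_j^2\le\delta$. Condition (a) holds if $c(L_0+L_1)\le\delta$. Condition (b) follows from \eqref{P1}, and the growth bound in (c) is \eqref{P2}. It remains to verify the two inequalities in (c).

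Let $t\le1$ and $|x|\le1/\delta$. Then $\dd(z,0)+\sqrt h\le3\rho_j/\delta$. Since $\kappa^\gamma\le\frac12$,
\[
\nm{q(z)-q(0)}\le\omega_j:=3\delta^{-1}2^{-j}L\rho^\gamma.
\]
The coefficients are bounded and Lipschitz for $\dd$, so $\nm{\cL P_j(z')-\cL P_j(0)}\le C|P_j|\dd(z',0)$ for all $z'$. By \eqref{ito} and \eqref{Psize}, $\nm{DP_j(z)-\cL P_j(0)}\le C\rho_j|P_j|\le CcE_j$. Hence $p:=\cL P_j(0)+E_j\hat Df(t,x)$ satisfies
\begin{equation}\label{near}
|M[q(z)+p]|\le\eps+CcE_j,\qquad M[q(0)+p]=E_jG[\hat Df(t,x)].
\end{equation}

If $L\rho^\gamma>c\lambda$, then $L\rho^\gamma\le E$, and so $\eps+\omega_j\le\frac\delta2E_j$. By \eqref{near} and \eqref{mono}, $|G[\hat Df(t,x)]|\le\frac\delta2+Cc$.

If $L\rho^\gamma\le c\lambda$, put $\mu:=3\omega_j/\lambda\le9c\,\delta^{-1}2^{-j}$. For small $c$ we have $\mu\le\delta$. By \eqref{Psize}, $\mu\nm{\cL P_j(0)}\le CcE_j$. Lemma \ref{lem-gibbs}, applied to $q(z)$ and $q(0)$, therefore gives
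\[
E_jG^-[\hat Df(t,x)]-CcE_j\le M[q(z)+p]\le E_jG^+[\hat Df(t,x)]+CcE_j.
\]
Here we used $\inf_A\le G\le\sup_A$ to pass from the weight $\mu$ to the weight $\delta$.

Since $\eps\le\frac\delta2E_j$, in both cases we have $G^+[\hat Df]\ge-\frac\delta2-Cc$ and $G^-[\hat Df]\le\frac\delta2+Cc$. We fix $c$ so that, in addition, $Cc\le\delta/2$. The system is then $\delta$-flat. Take $Q$ from Lemma \ref{lem-improve} and set
\[
P_{j+1}(t,x):=P_j(t,x)+E_j\rho_j^2\,Q(t/\rho_j^2,x/\rho_j).
\]
Then $\cL P_{j+1}(0)=\cL P_j(0)+E_j\hat\cL Q(0)$, which gives \eqref{P1}. Estimate \eqref{P2} follows from the lemma and $E_j/2\le E_{j+1}$. Estimate \eqref{P3} follows from $|Q|\le C_0$ and $\rho_j\le1$.

\smallskip\noindent{\it Step 2.} We deduce \eqref{goal}, taking $s=\sqrt h$ for its last inequality. If $n=0$, then $\rho\le Cs$. In this case \eqref{goal} follows from the trivial bounds $|\nabla_s\varphi|\le C\nm\varphi/s$, $|\nabla_s^2\varphi|\le C\nm\varphi/s^2$, and $|D\varphi|\le2\nm\varphi/h$.

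If $n\ge1$, then $\rho_n^2\ge\kappa^2s^2/\delta\ge s^2$. Thus $s\le\rho_n\le Cs$, $s\le\rho$, and $n\le C\ell(s)$. Summing \eqref{P3} gives
\[
|P_n|\le C(E+\ell(s)\eps),\qquad|(P_n)_x(0)|\le C\rho(E+\eps).
\]
We have $\nabla_sP_n(0)=(P_n)_x(0)$, $\nabla_s^2P_n(0)=(P_n)_{xx}$, and $\nm{DP_n(0)}\le C|P_n|$. Finally, \eqref{P2} gives
\[
|\varphi-P_n|(t,x)\le C(E+\eps)s^2\jb{x/s}^3,\qquad t\in\{0,h\}.
\]
This remainder contributes at most $C(E+\eps)s$ to $\nabla_s\varphi(0)$ and at most $C(E+\eps)$ to $\nabla_s^2\varphi(0)$. For $s=\sqrt h$, it contributes at most $C(E+\eps)$ to $D\varphi(0)$. This proves \eqref{goal}.
\end{proof}

\section{Conclusions}\label{sect-concl}

For uniformly elliptic models, a loss formed from observed transitions and rewards certifies a learned value function, its first two derivatives, and its policy. The diffusion coefficient may be unknown and controlled, and the horizon is arbitrary.

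Several questions remain. As in \cite{MWZZ}, the losses involve exact expectations and suprema over the whole state space, and the environment must accept arbitrary initial states. We have not studied the number of samples needed to estimate the losses, the convergence of a particular optimizer, or numerical performance. Our constants depend on the dimension through the Evans--Krylov theorem, and we claim no polynomial bound for them. Lastly, Example \ref{eg-log} concerns the logarithm in front of the loss. We do not know whether the logarithm in the discretization term $\ell(h)h^{\gamma/2}$ is needed when Assumption \ref{assum-smooth} fails.

\section{Appendix}

We use three classical results.

\smallskip\noindent{\bf (F1) Schauder theory} \cite[Chapters 8--9]{Krylov96}. Consider a linear, uniformly parabolic equation on $[0,T]\times\R^d$ whose coefficients and source are bounded and $\beta$-H\"older for $\dd$, with $\beta\in(0,1)$. It has a solution with zero terminal value and finite norm $\|\cdot\|_{2+\beta}$, bounded in terms of these data.

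\smallskip\noindent{\bf (F2) Gaussian lower bound} \cite{Aronson,MPZ}. Under Definition \ref{def-flat}-(a), and for $h\le1$, the law of $X^{t,x,a}_{t+h}$ has a density at least $c\,h^{-d/2}\exp(-|y-x|^2/(ch))$ at each $y$, where $c=c(d,L_0)>0$.

\smallskip\noindent{\bf (F3) Evans--Krylov theory} \cite[Chapters 5--6]{Krylov87}, \cite{Wang}. Let $F$ be a convex function on symmetric matrices with $F(0)=0$ and
\[
\tfrac1{2L_0}\tr\Gamma'\le F(\Gamma+\Gamma')-F(\Gamma)\le\tfrac{L_0^2}2\tr\Gamma'\qquad\text{for }\Gamma'\ge0.
\]
There are $\alpha\in(0,1)$ and $C$, depending only on $d,L_0$, with the following property. For $S\in[\frac14,\frac12]$ and $\phi\in C_c^\infty(\R^d)$, the problem $U_t+F(U_{xx})=0$, $U(S,\cdot)=\phi$, has a classical solution on $[0,S]\times\R^d$ with $\|U\|_{2+\alpha}\le C\|\phi\|_{C^4}$. Moreover, its $\|\cdot\|_{2+\alpha}$ norm on $[0,\frac1{16}]\times B_{1/2}$ is at most $C\sup_{[0,1/4]\times B_1}|U|$.

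\subsection{Proof of Proposition \ref{prop-cons}}

Fix a grid point $z=(t,x)$ and write $X^a:=X^{t,x,a}$. By \eqref{ito} and \eqref{wstar},
\begin{equation}\label{average}
\Psi(u^*)(z,a)=\frac1h\,\E\int_t^{t+h}w^*(l,X^a_l,a)\,dl.
\end{equation}

(i) Assumption \ref{assum-model} gives $[p^*]_\gamma\le CL_*$, and so $[w^*]_\gamma\le CL_*$ by \eqref{mono}. The bounds on $\Psi(u^*)-w^*$ and $\cR(u^*)$ follow from \eqref{average} and $M[w^*]=0$. The functions $r_h$ and $b_h$ are the averages of $r$ and $b$ in the sense of \eqref{average}. By It\^o's formula, $\Sigma_h$ differs from the average of $\Sigma$ by at most
\[
2\sup_{l\in[t,t+h]}\big|\E\big[(X^a_l-x)\,b(l,X^a_l,a)^\top\big]\big|\le Ch.
\]
For the last inequality, replace $b(l,X^a_l,a)$ by $b(z,a)$ and use $|\E[X^a_l-x]|\le L_0h$. This proves \eqref{moments}.

(ii) Fix $a_0\in A$, and drive all the $X^a$ by the same Brownian motion. Since $\sigma$ is uncontrolled and Lipschitz and $b$ is bounded, Gronwall's inequality gives $\E|X^a_l-X^{a_0}_l|^2\le Ch^2$ for $l\in[t,t+h]$. Let $S$ be an independent uniform time in $[t,t+h]$. Put $Z:=(S,X^{a_0}_S)$ and $p(a):=\E[w^*(Z,a)]$. By \eqref{average}, $\nm{\Psi(u^*)(z)-p}\le CL_*h^\gamma$.

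Now apply \eqref{hoeff} with $p'=w^*(Z,\cdot)$, for which $M[p']=0$:
\[
0\le-M[p]-\int_A\big(w^*(Z,a)-p(a)\big)\pi^p(a)\,da\le\frac{CL_*^2}\lambda\big(\dd(Z,z)^{2\gamma}+h^\gamma\big).
\]
The integral has mean zero. Taking expectations gives $|M[p]|\le CL_*^2h^\gamma/\lambda$, and the claim follows from \eqref{mono}.

(iii) By It\^o's formula, the averages of $r,b,\Sigma$ now differ from $r,b,\Sigma$ by at most $C_*h$. This proves the first assertion. For the second, we add a corrector in the manner of Strang \cite{Strang} and Talay and Tubaro \cite{TT}.

We have $\|w^*\|_{2+\beta}\le C_*$. Hence $\zeta(z,a):=\frac12\cL[w^*(\cdot,a)](z,a)$ is bounded and $\beta$-H\"older, uniformly in $a$. It\^o's formula in \eqref{average} gives
\[
\nm{\Psi(u^*)-w^*-h\zeta}\le C_*h^{1+\beta/2}.
\]
By (F1), the linear equation
\[
\int_A(\cL u^1+\zeta)\,\pi^*\,da=0,\qquad u^1(T,\cdot)=0,
\]
has a solution with $\|u^1\|_{2+\beta}\le C_*$. By \eqref{ito}, $\nm{Du^1-\cL u^1}\le C_*h^{\beta/2}$. With $w^1:=\cL u^1+\zeta$, we obtain
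\[
\nm{\Psi(u^*+hu^1)-w^*-hw^1}\le C_*h^{1+\beta/2}.
\]
Since $\int_Aw^1\pi^*da=0$, \eqref{hoeff} gives $|M[w^*+hw^1]|\le C_*h^2$. Both remaining estimates follow.\qed

\subsection{Proof of Lemma \ref{lem-holder}}

Here $C$ depends only on $d,L_0$, and $C_R$ also on $R$. We assume $\delta\le1/(R+1)$. Fix a grid time $\bar t\le\frac12$ and $\bar x\in B_R$. For $t\ge\bar t$ let
\[
\chi(t,x,y):=K_1\big(t-\bar t+|x-\bar x|^4+|y-\bar x|^4\big).
\]
Choose $K_1=K_1(R)$ so that $\chi\ge\jb x^3+\jb y^3$ whenever $t\ge\frac34$, or $|x-\bar x|\ge1$, or $|y-\bar x|\ge1$. We show by backward induction on the grid times $t\in[\bar t,1]$ that
\begin{equation}\label{double}
f(t,x)-f(t,y)\le K_2|x-y|^{1/2}+K_3h^{1/4}+\chi(t,x,y)\qquad\text{for all }x,y\in\R^d,
\end{equation}
where $K_2,K_3$ depend only on $d,L_0,R$. The lemma follows by taking $(t,y)=(\bar t,\bar x)$.

By the choice of $K_1$, we need only consider $t<\frac34$, $|x-\bar x|<1$, and $|y-\bar x|<1$. Then $t+h\le1$, and we may assume \eqref{double} at time $t+h$. For $a,a'\in A$, let $(X,Y)$ be any coupling of $X^{t,x,a}_{t+h}$ and $X^{t,y,a'}_{t+h}$. The number
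\[
I(a,a'):=\E[f(t+h,X)-f(t+h,Y)]
\]
does not depend on the coupling. From $G^+[Df(t,x)]-G^-[Df(t,y)]\ge-2\delta$ and \eqref{mono} for $G$, we get
\begin{equation}\label{twopoint}
f(t,x)-f(t,y)\le(1-\delta)\sup_aI(a,a)+\delta\sup_{a,a'}I(a,a')+2\delta h.
\end{equation}
It\^o's formula, applied to each marginal, gives a constant $K_0=K_0(d,L_0,R)$ such that
\begin{equation}\label{chi}
\E[\chi(t+h,X,Y)]+2\delta h\le\chi(t,x,y)+K_0h.
\end{equation}
Put $\zeta:=x-y$, so that $|\zeta|\le2$. Let $m\ge1$ be a constant fixed below.

\smallskip\noindent{\it Case 1: $|\zeta|\ge m\sqrt h$.} Let $\omega(\zeta):=|\zeta|^{1/2}$. For every $v\in\R^d$,
\[
\big|\omega(\zeta+v)-\omega(\zeta)-\nabla\omega(\zeta)\cdot v-\tfrac12v^\top\nabla^2\omega(\zeta)v\big|\le C|\zeta|^{-5/2}|v|^3.
\]
This is Taylor's formula if $|v|\le|\zeta|/2$; otherwise each term on the left obeys the bound. We apply it to $V:=X-Y-\zeta$. For every coupling, $|\E V|\le2\delta h$ and $\E|V|^k\le Ch^{k/2}$ for $k=2,3$. Therefore
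\begin{equation}\label{any}
\E|X-Y|^{1/2}\le|\zeta|^{1/2}+Ch|\zeta|^{-3/2}.
\end{equation}

When $a'=a$, we use a reflection. Put $\sigma_a:=\sigma(0,0,a)$ and $\mathbf n:=\sigma_a^{-1}\zeta/|\sigma_a^{-1}\zeta|$. Drive the first diffusion by $W$ and the second by $(I_d-2\mathbf n\mathbf n^\top)W$. By Definition \ref{def-flat}-(a),
\[
\E\big|V-2\sigma_a\mathbf n\mathbf n^\top(W_{t+h}-W_t)\big|^2\le C_R\delta^2h,\qquad\text{so}\qquad
\Big|\E[VV^\top]-\frac{4h\,\zeta\zeta^\top}{|\sigma_a^{-1}\zeta|^2}\Big|\le C_R\delta h.
\]
We have $\zeta^\top\nabla^2\omega(\zeta)\zeta=-\frac14|\zeta|^{1/2}$ and $|\sigma_a^{-1}\zeta|^2\le L_0|\zeta|^2$. For this coupling it follows that
\begin{equation}\label{reflect}
\E|X-Y|^{1/2}\le|\zeta|^{1/2}+h|\zeta|^{-3/2}\Big(-\frac1{2L_0}+C_R\delta+\frac Cm\Big).
\end{equation}

Fix $m$ large and then $\delta_R$ small. Insert \eqref{double} at time $t+h$ into \eqref{twopoint}, using \eqref{reflect} for the first supremum and \eqref{any} for the second. With \eqref{chi}, this gives
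\[
f(t,x)-f(t,y)\le K_2|\zeta|^{1/2}+K_3h^{1/4}+\chi(t,x,y)+h\Big(K_0-\frac{K_2}{4L_0}|\zeta|^{-3/2}\Big).
\]
As $|\zeta|^{-3/2}\ge\frac13$, the choice $K_2:=12L_0K_0$ yields \eqref{double}, whatever the value of $K_3$.

\smallskip\noindent{\it Case 2: $|\zeta|<m\sqrt h$.} By (F2), the densities of $X$ and $Y$ are both at least a positive multiple of $h^{-d/2}$ on the ball of radius $\sqrt h$ about $x$. Hence, for all $a,a'$, there is a coupling with $\mathbb P(X=Y)\ge c_m$, where $c_m>0$ depends only on $d,L_0,m$. For any coupling, $\E|X-Y|^{1/2}\le C_mh^{1/4}$. The integrand in $I(a,a')$ vanishes on $\{X=Y\}$, and $\chi\ge0$. So \eqref{double} at time $t+h$, \eqref{twopoint}, and \eqref{chi} give
\[
f(t,x)-f(t,y)\le(1-c_m)K_3h^{1/4}+K_2C_mh^{1/4}+\chi(t,x,y)+K_0h.
\]
The choice $K_3:=(K_2C_m+K_0)/c_m$ yields \eqref{double} and completes the induction.\qed

\subsection{Proof of Lemma \ref{lem-improve}}

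Let $\eta\in(0,1)$. Here $C$ depends only on $d,L_0$, and $C_\eta$ also on $\eta$. We take $\delta$ small in terms of $d,L_0,\eta$. Put $\Sigma_0(a):=\Sigma(0,0,a)$ and $F(\Gamma):=G[\frac12\Sigma_0:\Gamma]$. By Definition \ref{def-flat}-(a),(b), $F$ satisfies the hypotheses of (F3).

\smallskip\noindent{\it Step 1: a smooth comparison function.} Fix a grid time $S\in[\frac14,\frac12]$ and let $R:=1/\eta$. Let $\phi$ be a mollification of $f(S,\cdot)\mathbf 1_{B_{R+1}}$. By Lemma \ref{lem-holder}, we can choose the mollification radius in $(0,1]$, depending only on $d,L_0,\eta$, so that $|f(S,\cdot)-\phi|\le\eta$ on $B_R$ when $\delta$ is small. Also $|\phi|\le C\jb x^3$ and $\|\phi\|_{C^4}\le C_\eta$. Since $\jb x^3\le\eta\jb x^4$ outside $B_R$, there is an absolute constant $C_1\ge1$ with
\[
|f(S,x)-\phi(x)|\le C_1\eta\jb x^4\qquad\text{for all }x.
\]
Let $U$ be the solution in (F3), so that $\|U\|_{2+\alpha}\le C_\eta$. Define
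\[
Z(t,x):=C_1\eta\,e^{C_2(S-t)}\jb x^4,
\]
with $C_2=C_2(d,L_0)$ so large that $\cL Z\le-Z$. By \eqref{ito}, $DZ\le-\eta$ at grid times $t<S$.

\smallskip\noindent{\it Step 2: comparison.} We claim that
\begin{equation}\label{compare}
|f-U|\le Z\qquad\text{at all grid times }t\le S.
\end{equation}
This holds at $t=S$. It also holds for $|x|\ge R'$, where $R'=R'(d,L_0,\eta)$, because $|f-U|\le\jb x^3+C_\eta$. Assume $\delta\le1/R'$. Let $t<S$ and $|x|\le R'$, and suppose that \eqref{compare} holds at time $t+h$. By \eqref{ito} and Definition \ref{def-flat}-(a), at $(t,x)$ we have
\[
\nm{DU-U_t-\tfrac12\Sigma_0:U_{xx}}\le C_\eta(\delta+h^{\alpha/2}).
\]
Moreover, $G[U_t+\frac12\Sigma_0:U_{xx}]=0$ and $|G^\pm[p]-G[p]|\le2\delta\nm p$. Hence $|G^\pm[DU(t,x)]|\le C_\eta\delta^{\alpha/2}$.

Put $y:=(f-U-Z)(t,x)$. The induction hypothesis gives $D(f-U-Z)(t,x)\le-y/h$. By monotonicity of $G^+$,
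\[
-\delta\le G^+[Df(t,x)]\le G^+[DU(t,x)]-\eta-y/h.
\]
Thus $y\le0$ once $\delta+C_\eta\delta^{\alpha/2}\le\eta$. The same argument with $G^-$ gives $(f-U+Z)(t,x)\ge0$. This proves \eqref{compare}.

\smallskip\noindent{\it Step 3: the polynomial.} By \eqref{compare}, $|U|\le C$ on $B_1$ at grid times in $[0,S]$. Since $h\nm{U_t}\le C_\eta\delta\le1$, we get $|U|\le C$ on $[0,\frac14]\times B_1$. Let
\[
Q_0(t,x):=U(0)+U_t(0)t+U_x(0)\cdot x+\tfrac12x^\top U_{xx}(0)x.
\]
By the interior estimate in (F3), all coefficients of $Q_0$ are bounded by $C$, and
\[
|U-Q_0|\le C(\sqrt t+|x|)^{2+\alpha}\qquad\text{on }[0,\tfrac1{16}]\times B_{1/2}.
\]
These constants do not depend on $\eta$. The equation for $U$ and the bound $|b|\le\delta$ give $|G[\cL Q_0(0)]|\le C\delta$. Hence $Q:=Q_0-t\,G[\cL Q_0(0)]$ satisfies $G[\cL Q(0)]=0$ and $|Q|\le C_0$, with $C_0=C_0(d,L_0)$.

Let $\kappa\le\frac14$, and let $t\le\kappa^2$ be a grid time. If $|x|\le\frac12$, then \eqref{compare} and the Taylor bound give
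\[
|f-Q|(t,x)\le C(\eta+\delta+\kappa^{2+\alpha})\jb{x/\kappa}^3.
\]
If $|x|>\frac12$, then $|f-Q|(t,x)\le C|x|^3\le C\kappa^3\jb{x/\kappa}^3$, so the same estimate holds. With this constant $C$, choose first $\kappa$ such that $C\kappa^\alpha\le\frac14$ and $\kappa^\gamma\le\frac12$. Next choose $\eta$ such that $C\eta\le\kappa^2/8$. Finally choose $\delta\le\min\{\eta,\kappa^2\}$ as small as Steps 1--3 require. The lemma follows.\qed

\end{document}
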